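\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\W{\mathcal W}
\def\U{\mathcal U}
\def\ox{\bar x}
\def\op{\bar p}
\def\ov{\bar v}
\def\ve{\varepsilon}
\def\kk{\kappa}
\def\vt{\vartheta}
\def\ph{\varphi}
\def\D{\Delta}
\def\cod{\widehat D^*}
\def\gph{\operatorname{gph}}
\def\dom{\operatorname{dom}}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf FULL STABILITY OF VARIATIONAL SYSTEMS\\ AND ROBUSTNESS UNDER SKEW-ADJOINT PERTURBATIONS}
\end{center}
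\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} Full stability of a solution to the variational system $v\in f(x,p)+\partial_xg(x,p)$, in the sense of Mordukhovich and Nghia, survives the addition of any skew-adjoint operator to $f$. The Lipschitz-like property of the solution map does not. We ask whether this is the only difference between the two notions and prove that, up to a sign, it is. For prox-regular potentials on Hilbert spaces, a solution map that remains Lipschitz-like under skew-adjoint perturbations, uniformly on bounded sets of them, is locally single-valued. The solution is then either fully stable or obeys an asymptotic version of the same estimate with the opposite sign. No uniformity is needed in finite dimensions. The second case cannot occur at local minimizers, nor for standard variational inequalities whose critical cone is not a subspace. The exact modulus of full stability is the reciprocal of the worst Lipschitz modulus produced by such perturbations. The main tool is a theorem of Toeplitz--Hausdorff type: the numerical range of a second-order subdifferential has no gaps.\\[1ex]
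{\em Mathematics Subject Classification}. Primary 49J53; Secondary 49J52, 47H05, 90C31.\\[1ex]
{\em Key words and phrases}. Parametric variational systems, full stability, Lipschitz-like property, skew-adjoint operators, coderivatives, numerical range, prox-regularity, active manifolds.}

\section{Introduction}

We study {\em parametric variational systems} (PVS)
\begin{equation}\label{pvs}
v\in T_p(x):=f(x,p)+\partial_xg(x,p),
\end{equation}
where $x$ and $v$ belong to a real Hilbert space $X$, the parameter $p$ ranges over a metric space $(P,d)$, the base $f$ is smooth in $x$, and the extended-real-valued potential $g$ is prox-regular. Let $S(v,p):=T_p^{-1}(v)$ be the solution map, and fix $\ox\in S(\ov,\op)$. Mordukhovich and Nghia \cite{MN} call $\ox$ {\em H\"olderian fully stable} with modulus $\kk>0$ if $S$ has a single-valued localization $\vt$ around $(\ov,\op,\ox)$ such that
\begin{equation}\label{fs}
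\big\|v_1-v_2-2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le\|v_1-v_2\|+\ell\,d(p_1,p_2)^{1/2}
\end{equation}
for some $\ell>0$. {\em Lipschitzian} full stability has the exponent $1$ in place of $1/2$. They characterize these properties by second-order positive-definiteness conditions. They also observe that full stability asks for more than Lipschitz continuity of $\vt$, as is seen from $g=0$ and $f(x)=(x_1,-x_2)$.

A key step in \cite{MN} is the propagation result \cite[Lemma~4.3]{MN}, which carries \eqref{fs} from the self-adjoint part of $\nabla_xf(\ox,\op)$ to the whole Jacobian without changing $\kk$. Full stability thus ignores the skew-adjoint part of the base. Ordinary Lipschitzian stability does not: the mapping $(x_1,-x_2)$ becomes singular when $(x_2,-x_1)$ is added to it. This suggests a converse question, which we have not seen raised. For a bounded operator $B=-B^*$ put
\[
S_B(v,p):=\big\{x\in X\;\big|\;v\in T_p(x)+B(x-\ox)\big\}.
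\]
{\em If all the maps $S_B$ are Lipschitz-like, must $\ox$ be fully stable?} Neither uniqueness of solutions nor any sign condition is assumed here.

For a matrix $A$ the answer is elementary. The vectors $Bw$ fill $w^\perp$, so all the matrices $A+B$ are invertible exactly when $\la Aw,w\ra\ne0$ for $w\ne0$. Since the numerical range of $A$ is an interval, $A$ is then positive- or negative-definite. For \eqref{pvs} the Jacobian is replaced by coderivatives, which are set-valued and vary discontinuously, and the connectedness argument is lost. Its conclusion is in fact false for continuous hypomonotone mappings of the plane; see Example~\ref{ex3}.

Our main results show that the conclusion is nevertheless true for PVS.
\begin{itemize}
\item Robustness under skew-adjoint perturbations is {\em equivalent} to the alternative of full stability or a reversed asymptotic estimate, with equality of the exact moduli (Theorems~\ref{main} and \ref{fin}).
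\item The numerical range of the coderivative of \eqref{pvs} has an interval as its closure, and is itself an interval in finite dimensions (Corollary~\ref{TH}).
\item The reversed case is impossible at local minimizers and at degenerate solutions of the variational inequalities and variational conditions treated in \cite{MN}. There the answer to the question is affirmative (Corollary~\ref{excl}).
\item If the neighborhood criterion of \cite{MN} holds in absolute value but full stability fails, then $\partial_xg(\cdot,\op)$ is locally a Lipschitz gradient plus the normal space mapping of a $C^{1,1}$ manifold (Theorem~\ref{nbhd}).
\end{itemize}

The closest earlier results are the coderivative criteria for full stability in \cite{MN,MNP} and for maximal monotonicity in \cite{CLMN,KKMP,MN}. All of them prescribe the sign of the pairing $\la z,w\ra$ on the coderivative, whereas we only keep it away from zero. Another line of work derives single-valuedness from the Lipschitz-like property of one solution map with additional structure; see \cite{DR} for polyhedral variational inequalities and \cite{OM} for definable prox-regular subdifferentials. We need no such structure, but we test a family of maps. Our intermediate value theorem is akin to the Darboux property of gradients \cite{Ma}, and to the constancy of the Hessian index for $C^{1,1}$ functions with uniformly positive Hessian determinant \cite{GT,Sv}. Those results concern differentiable functions and are not used below.

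Section~2 collects the assumptions and preliminary facts. Section~3 proves a global dichotomy for weakly convex functions. Section~4 transfers it to PVS by a blow-up argument and contains the main characterizations. Section~5 examines the reversed case, and Section~6 gives examples that delimit the results.

Throughout, $\B$ is the closed unit ball, $\delta_C$ is the indicator function of $C$, and $g_p:=g(\cdot,p)$. For two pairs $(x,v)$ and $(x',v')$ we write $\D x:=x'-x$ and $\D v:=v'-v$.

\section{Standing Assumptions and Preliminary Material}

We denote by $\widehat\partial$ and $\partial$ the regular and limiting subdifferentials, and by $\widehat N$ the regular normal cone; see \cite{M,RW}. The {\em regular coderivative} of $F\colon X\rightrightarrows X$ is
\[
\cod F(x,v)(w):=\big\{z\;\big|\;(z,-w)\in\widehat N_{\gph F}(x,v)\big\}.
\]
The limiting coderivative $D^*F$ is defined in the same way from limiting normals. We use three standard facts, which are Theorems~1.62, 1.43, and 2.28 of \cite{M}.

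{\bf(F1)} If $\phi$ is Fr\'echet differentiable at $x$, then
\[
\cod(\phi+F)(x,\phi(x)+v)(w)=\nabla\phi(x)^*w+\cod F(x,v)(w).
\]

{\bf(F2)} If $F$ is Lipschitz-like around $(x,v)$ with modulus $\ell$, then $\|z\|\le\ell\|w\|$ for $z\in\cod F(x,v)(w)$. If $F^{-1}$ has this property around $(v,x)$, then $\|w\|\le\ell\|z\|$.

{\bf(F3)} Let $\ph$ be a proper lower semicontinuous (l.s.c.) function on a Hilbert space, bounded below. If $\ph(a)<\inf\ph+\ve$ and $\lambda>0$, then there are $b$ and $b^*\in\widehat\partial\ph(b)$ with $\|b-a\|<\lambda$, $\ph(b)<\inf\ph+\ve$, and $\|b^*\|<\ve/\lambda$.\medskip

Put $\hat v:=\ov-f(\ox,\op)$ and $A:=\nabla_xf(\ox,\op)$. We impose the {\em standing assumptions} of \cite{MN}.

{\bf(A1)} Around $(\ox,\op)$, the mapping $f$ is differentiable in $x$ and Lipschitz continuous in $p$ uniformly in $x$. The Jacobian $\nabla_xf$ is continuous at $(\ox,\op)$.

{\bf(A2)} The function $g$ is l.s.c.\ and parametrically continuously prox-regular at $(\ox,\op)$ for $\hat v$. That is, $g(x,p)\to g(\ox,\op)$ as $(x,p,u)\to(\ox,\op,\hat v)$ in $\gph\partial_xg$, and for some $r>0$ we have
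\begin{equation}\label{prox}
g(y,p)\ge g(x,p)+\la u,y-x\ra-\frac r2\|y-x\|^2
\end{equation}
whenever $y$ is near $\ox$ and $(x,p,u)\in\gph\partial_xg$ is near $(\ox,\op,\hat v)$.

{\bf(A3)} The mapping $p\mapsto\operatorname{epi}g_p$ is Lipschitz-like around $(\op,(\ox,g(\ox,\op)))$.\medskip

In proofs we translate $\ox$ to the origin and replace $f$ and $g$ by
\[
f(x,p)-f(0,\op)-\tfrac12(A+A^*)x\quad\mbox{and}\quad g(x,p)-g(0,\op)-\la\hat v,x\ra+\tfrac12\la Ax,x\ra .
\]
This preserves (A1)--(A3) and only translates the graphs of $T_p$. Hence we may assume that
\begin{equation}\label{norm}
\ox=\ov=\hat v=0,\qquad g(0,\op)=0,\qquad A^*=-A.
\end{equation}
Put $s:=8r$ and $\Gamma_p:=\gph\partial g_p\cap(\delta\B\times\delta\B)$ with a small $\delta>0$. The next lemma is a form of the H\"older continuity of proximal mappings studied in \cite{MNP}. We include a proof of the version we need.

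\begin{Lemma}{\bf(Minty parameterization).}\label{minty}
Assume \eqref{norm}. For $p$ near $\op$ the set $\Gamma_p$ is closed, and for each $\zeta$ in a fixed ball around $0$ it contains exactly one point $\gamma_p(\zeta)=(x,v)$ with $v+sx=\zeta$. Moreover, for some $\ell>0$,
\[
\|\gamma_p(\zeta)-\gamma_q(\zeta')\|\le\ell\big(\|\zeta-\zeta'\|+d(p,q)^{1/2}\big).
\]
\end{Lemma}
\pf Choose $\delta$ so that \eqref{prox} holds for $(x,u)\in\Gamma_p$ and $\|y\|\le2\delta$. Passing to the limit in \eqref{prox} shows that $\Gamma_p$ is closed. Adding two such inequalities gives
\begin{equation}\label{hypo}
\la\D v,\D x\ra\ge-r\|\D x\|^2,\qquad(s-r)\|\D x\|\le\|\D v+s\D x\|\quad\mbox{on }\Gamma_p.
\end{equation}
This proves uniqueness and Lipschitz continuity in $\zeta$.

For existence, minimize $\ph_p(y):=g(y,p)+\frac s2\|y\|^2-\la\zeta,y\ra$ over a small fixed ball $R\B$ with $R\le\delta$ and $sR\le\delta/2$. We have $g(y,\op)\ge-\frac r2\|y\|^2$. Applying (A3) in both directions therefore yields
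\[
\inf_{R\B}\ph_p\le O(d(p,\op)),\qquad\ph_p(y)\ge\frac{s-r}2\|y\|^2-\|\zeta\|\|y\|-O(d(p,\op)).
\]
Thus minimizing sequences eventually lie in $\frac R2\B$ when $\zeta$ and $d(p,\op)$ are small. By (F3) there are $(x_k,v_k)\in\Gamma_p$ with $v_k+sx_k\to\zeta$, and they converge by \eqref{hypo}.

Finally, let $x$ and $x'$ be the first components of $\gamma_p(\zeta)$ and $\gamma_q(\zeta)$, and write $d=d(p,q)$. By \eqref{prox},
\begin{equation}\label{grow}
\ph_p(y)\ge\ph_p(x)+\frac{s-r}2\|y-x\|^2\quad\mbox{for }\|y\|\le2\delta.
\end{equation}
The values $g(x,p)$ and $g(x',q)$ are small by (A2). So (A3) provides $y$ with $\|y-x'\|=O(d)$ and $\ph_p(y)\le\ph_q(x')+O(d)$. Symmetrically, $\ph_q(x')\le\ph_p(x)+O(d)$. Now \eqref{grow} gives $\|y-x\|^2=O(d)$, and the estimate follows.\qed

\section{Gaps in the Numerical Range of Weakly Convex Functions}

This section does not involve PVS. Let $H$ be a real Hilbert space, and let $h\colon H\to(-\infty,\infty]$ be a proper l.s.c.\ function such that $h+\frac r2\|\cdot\|^2$ is convex for some $r>0$. We call such a function {\em weakly convex} and put
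\[
\W(h):=\big\{\la z,w\ra\;\big|\;z\in\cod\partial h(x,v)(w),\ (x,v)\in\gph\partial h,\ \|w\|=1\big\}.
\]

\begin{Theorem}{\bf(global dichotomy).}\label{glob}
Suppose that $\W(h)\cap(\alpha,\beta)=\emptyset$, where $\alpha<\beta$. Then exactly one of the following holds:

{\bf(a)} $\la\D v,\D x\ra\ge\beta\|\D x\|^2$ for all pairs of points in $\gph\partial h$.

{\bf(b)} $\dom h=\dom\partial h$ is a closed affine subspace with more than one point, and
\begin{equation}\label{conc}
h(y)\le h(x)+\la v,y-x\ra+\frac\alpha2\|y-x\|^2\quad\mbox{for all }(x,v)\in\gph\partial h,\ y\in\dom h.
\end{equation}
In particular, $\la\D v,\D x\ra\le\alpha\|\D x\|^2$ on $\gph\partial h$.
\end{Theorem}

The domain of $h$ may have empty interior, so we cannot simply restrict $\partial h$ to lines. Instead we minimize over its graph a test function whose two partial gradients have a prescribed inner product. This is done in the first of two lemmas.

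\begin{Lemma}{\bf(propagation of concavity along rays).}\label{ray}
Suppose that $\W(h)\cap(-\kk,0)=\emptyset$, where $\kk>0$. Let $(x_0,v_0),(x_1,v_1)\in\gph\partial h$ satisfy
\[
h(x_1)<h(x_0)+\la v_0,x_1-x_0\ra,\qquad\la v_1-v_0,x_1-x_0\ra\le0,
\]
and put $e:=(x_1-x_0)/\|x_1-x_0\|$. Then
\[
h(x_1+\sigma e)\le h(x_1)+\sigma\la v_1,e\ra-\frac\kk2\sigma^2\quad\mbox{for all }\sigma>0.
\]
\end{Lemma}
\pf We may assume that $x_0=v_0=0$ and $h(0)=0$. Put $t_1:=\|x_1\|$ and $R:=t_1+\sigma$. For $x\ne0$ write $\rho:=\|x\|$ and $\hat x:=x/\rho$, and define
\[
\Theta(x,v):=h(x)+(R-\rho)\la v,\hat x\ra,\qquad\theta_1:=\Theta(x_1,v_1)<0.
\]
On $\gph\partial h$ we have $h(x)\ge-r\rho^2/2$ and $\la v,\hat x\ra\ge-r\rho$. Hence, for $0<\rho\le R$,
\begin{equation}\label{low}
\Theta(x,v)\ge-rR\rho\quad\mbox{and}\quad\Theta(x,v)\ge h(x)-rR(R-\rho).
\end{equation}

Suppose that the conclusion fails, that is, $h(Re)>\theta_1-\kk\sigma^2/2$. By lower semicontinuity there are $0<t_0<t_1<t_2<R$ with
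\[
-rRt_0>\theta_1,\qquad h(t_2e)-rR(R-t_2)>\theta_1-\kk\int_{t_1}^{t_2}(R-t)\,dt.
\]
Take a continuous $c\colon[t_0,t_2]\to(0,\kk)$ and set $\theta(\rho):=\theta_1-\int_{t_1}^\rho c(t)(R-t)\,dt$. If $c$ is close enough in $L^1$ to $0$ on $[t_0,t_1]$ and to $\kk$ on $[t_1,t_2]$, then
\begin{equation}\label{ends}
\theta(t_0)<-rRt_0,\qquad\theta(t_2)<h(t_2e)-rR(R-t_2).
\end{equation}
On the closed set $\Sigma:=\{(x,v)\in\gph\partial h\mid t_0\le\rho\le t_2\}$ consider
\[
\Phi(x,v):=\Theta(x,v)+N\|\hat x-e\|^2-\theta(\rho).
\]
This function is bounded below and vanishes at $(x_1,v_1)$. By \eqref{low}, \eqref{ends}, and the lower semicontinuity of $h$ at $t_2e$, we can fix $N$ so large that $\Phi$ has a positive lower bound on the parts of $\Sigma$ where $\rho=t_0$ or $\rho=t_2$.

For $0<\lambda<1/r$ the Moreau envelope $h_\lambda$ is $C^1$. At each point of $\gph\partial h$ the function $h_\lambda(x+\lambda v)-\frac\lambda2\|v\|^2$ has the value $h(x)$ and the gradient $(v,0)$. Using it in place of $h(x)$ makes $\Phi$ smooth. On $\Sigma$ we then have
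\begin{equation}\label{grad}
\nabla_x\Phi=\rho^{-1}(Rv-2Ne)_\perp+c(\rho)(R-\rho)\hat x,\qquad\nabla_v\Phi=(R-\rho)\hat x,
\end{equation}
where $\perp$ marks the component orthogonal to $\hat x$.

Let $m_\ve:=\inf_\Sigma(\Phi+\ve\|v\|^2)$, so that $m_\ve\downarrow m_0\le0$ as $\ve\downarrow0$. For small $\ve$, fact (F3) gives a point $(x,v)\in\Sigma$ with $\Phi(x,v)+\ve\|v\|^2<m_\ve+\ve$, hence with $t_0<\rho<t_2$, and an element $z\in\cod\partial h(x,v)(w)$ such that
\[
\|z+\nabla_x\Phi\|\le\ve,\qquad\|w-\nabla_v\Phi-2\ve v\|\le\ve.
\]
Here $\ve\|v\|^2\le m_\ve+\ve-m_0\to0$ and $\|\nabla_x\Phi\|=O(1+\|v\|)$. It follows from \eqref{grad} that
\[
\la z,w\ra=-c(\rho)(R-\rho)^2+o(1),\qquad\|w\|=R-\rho+o(1).
\]
Since $R-\rho\ge R-t_2>0$ and $c$ has compact range in $(0,\kk)$, the quotient $\la z,w\ra/\|w\|^2$ lies in $(-\kk,0)$ for small $\ve$. This is a contradiction.\qed

\begin{Lemma}{\bf(approximation of radial derivatives).}\label{rad}
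If $k(\tau):=h(\tau e)$ is finite near $t$ and differentiable at $t$, then there are $(x_j,v_j)\in\gph\partial h$ with $x_j\to te$, $h(x_j)\to k(t)$, and $\la v_j,x_j\ra\to tk'(t)$.
\end{Lemma}
\pf After adding $\frac r2\|\cdot\|^2$ we may assume that $h$ is convex. Put $v_\lambda:=\nabla h_\lambda(te)$ and $x_\lambda:=te-\lambda v_\lambda$. Then $v_\lambda\in\partial h(x_\lambda)$ and $x_\lambda\to te$ as $\lambda\downarrow0$. From $h(x_\lambda)+\frac\lambda2\|v_\lambda\|^2\le k(t)$ and lower semicontinuity we get $h(x_\lambda)\to k(t)$ and $\lambda\|v_\lambda\|^2\to0$. The convex functions $\tau\mapsto h_\lambda(\tau e)$ converge pointwise to $k$, so their derivatives $\la v_\lambda,e\ra$ at $t$ converge to $k'(t)$. It remains to note that $\la v_\lambda,x_\lambda\ra=t\la v_\lambda,e\ra-\lambda\|v_\lambda\|^2$.\qed

\noindent{\bf Proof of Theorem~\ref{glob}.} Subtracting $\frac\beta2\|\cdot\|^2$, we may assume that $(\alpha,\beta)=(-\kk,0)$. If $h\ge h(x)+\la v,\cdot-x\ra$ for all $(x,v)\in\gph\partial h$, then (a) holds. Otherwise take a point of the graph where this fails and normalize it to $(0,0)$ with $h(0)=0$. Then $h$ takes a negative value.\smallskip

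{\bf Claim.} {\em If $h(x)<0$, then $h\le-\frac\kk2\|\cdot\|^2$ on the whole line $\R x$.}\smallskip

Put $e:=x/\|x\|$ and $k(t):=h(te)$. The function $k$ is continuous on $[0,\|x\|]$ and locally Lipschitz inside, so $k(t)<0$ and $k'(t)<0$ for some $t\in(0,\|x\|)$. Apply Lemma~\ref{ray} with first point $(0,0)$ and second point $(x_j,v_j)$ from Lemma~\ref{rad}. By lower semicontinuity we obtain $k(t+\sigma)\le-\kk\sigma^2/2$ for all $\sigma>0$.

Thus $k$ is finite on $[0,\infty)$ and $k(\tau)/\tau\to-\infty$. This quotient and its derivative are therefore both negative at some $\tau>0$, which means that $\tau k'(\tau)<k(\tau)<0$. The corresponding points from Lemma~\ref{rad} satisfy $\la v_j,x_j\ra<h(x_j)<0$ for large $j$. So Lemma~\ref{ray} applies in the opposite order, with first point $(x_j,v_j)$ and second point $(0,0)$. In the limit it gives $h(-\sigma e)\le-\kk\sigma^2/2$ for all $\sigma>0$. Repeating the argument for $-e$ proves the claim.\smallskip

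Fix $x$ with $h(x)<0$, and let $y\in\dom h\setminus\R x$. The segment $[x,y]$ avoids the origin, and $h$ is continuous on it. At each of its points either $h\ge0$ or $h\le-\frac\kk2\|\cdot\|^2$. Hence $h(y)<0$, and the claim applies to every nonzero point of $\dom h$.

The convex set $\dom h$ is thus a subspace on which $h\le-\frac\kk2\|\cdot\|^2$. It is closed because $h$ is l.s.c. Consequently $h$ is continuous on this subspace, and $\dom\partial h=\dom h$. Finally, $h$ has no continuous affine minorant, so the argument applies at every point of $\gph\partial h$. This gives \eqref{conc}. The two alternatives clearly exclude each other.\qed

In finite dimensions it is enough to omit a single value from $\W(h)$.

\begin{Proposition}{\bf(dichotomy in finite dimensions).}\label{globfin}
Let $\dim H<\infty$ and $0\notin\W(h)$. Suppose that for some $\kk>0$ we have $\|z\|\ge\kk\|w\|$ whenever $z\in\cod\partial h(x,v)(w)$. Then the conclusion of Theorem~{\rm\ref{glob}} holds with $\beta=-\alpha=\kk$.
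\end{Proposition}
\pf Restriction to the affine hull of $\dom h$ preserves the hypotheses. So we may assume that $H\ne\{0\}$ and that $\dom h$ has interior points. By the Alexandrov--Mignot theorem \cite[Chapter~13]{RW}, at almost every interior point $x$ there is a symmetric matrix $M_x$ with
\[
\partial h(y)\subset\nabla h(x)+M_x(y-x)+o(\|y-x\|)\B.
\]
Then $M_xw\in\cod\partial h(x,\nabla h(x))(w)$ for all $w$, and so $M_x\succeq\kk I$ or $M_x\preceq-\kk I$. The singular part of the distributional Hessian of $h$ is nonnegative. Hence (a) holds if the first inequality holds at all such points.

Otherwise normalize so that $M_0\preceq-\kk I$, $h(0)=0$, and $\nabla h(0)=0$. Fix a unit vector $e$ and put $k(t):=h(te)$. Let $t_1>0$ be such that $t_1e\in\operatorname{int}\dom h$ and $k'(t_1)<0$. Every small positive point of differentiability has these properties. Choose $t_0\in(0,t_1)$ with $k'(t_0)>k'(t_1)$, and take any $t_2>t_1$.

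Since $h$ is bounded near $0$, weak convexity gives $\la v,x\ra\ge\ve\|v\|-C$ on the part of $\gph\partial h$ where $t_0\le\|x\|\le t_2$, for some $\ve,C>0$. Thus $\la v,\hat x\ra+N\|\hat x-e\|^2$ attains its minimum there, and the minimum is at most $k'(t_1)$. The $v$-gradient of this function is $\hat x$, and its $x$-gradient is orthogonal to $\hat x$. Because $0\notin\W(h)$, every minimizer has $\|x\|\in\{t_0,t_2\}$. Letting $N\to\infty$, we find $i\in\{0,2\}$ and $v\in\partial h(t_ie)$ with $\la v,e\ra\le k'(t_1)$. The choice of $t_0$ forces $i=2$. Hence $t_2e\in\dom h$, and $k'(t_2)\le k'(t_1)$ whenever $k'(t_2)$ exists.

It follows first that $\dom h=H$ and $k'<0$ almost everywhere on $(0,\infty)$, and then that $k'$ is nonincreasing there. So $h$ is concave on every ray from $0$, and no $M_x$ is positive-definite. The argument now applies at almost every point, so $h$ is concave by continuity. As $M_x\preceq-\kk I$ almost everywhere, we obtain (b).\qed

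\section{Characterizations of Full Stability via Skew-Robustness}

We return to PVS \eqref{pvs} under (A1)--(A3).

\begin{Definition}{\bf(skew-robustness and numerical range).}\label{def}

{\bf(i)} The solution $\ox$ is {\sc skew-robust} with modulus $\kk>0$ if for every $\Lambda>0$ there is a neighborhood $V\times Q\times U$ of $(\ov,\op,\ox)$ such that
\begin{equation}\label{aubin}
S_B(v,p)\cap U\subset S_B(v',p)+\kk^{-1}\|v-v'\|\B\quad\mbox{for all }v,v'\in V,\ p\in Q
\end{equation}
whenever $B^*=-B$ and $\|B\|\le\Lambda$.

{\bf(ii)} The {\sc numerical range} $\W$ of \eqref{pvs} is the set of all limits of $\la z_k,w_k\ra$, where
\[
z_k\in\cod T_{p_k}(x_k,v_k)(w_k),\quad(x_k,p_k,v_k)\to(\ox,\op,\ov),\quad\|w_k\|=1,\quad\sup_k\|z_k\|<\infty.
\]
\end{Definition}

If $\dim X<\infty$ and there is no parameter, then
\[
\W=\big\{\la z,w\ra\;\big|\;z\in D^*T(\ox,\ov)(w),\ \|w\|=1\big\}.
\]
Under \eqref{norm}, fact (F1) shows that $\W$ does not change when $T_p$ is replaced by $\partial g_p$.

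\begin{Theorem}{\bf(skew-robustness is full stability up to a sign).}\label{main}
For $\kk>0$ the following are equivalent:

{\bf(i)} $\ox$ is skew-robust with every modulus $\kk'\in(0,\kk)$.

{\bf(ii)} $\W\cap(-\kk,\kk)=\emptyset$.

{\bf(iii)} At least one of the following holds:

\quad$(+)$ $\ox$ is H\"olderian fully stable with every modulus $\kk'\in(0,\kk)$.

\quad$(-)$ For every $\ve>0$ there are $\ell>0$ and a single-valued localization $\vt$ of $S$ with
\begin{equation}\label{rev}
\big\|v_1-v_2+2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le(1+\ve)\|v_1-v_2\|+\ell\,d(p_1,p_2)^{1/2}.
\end{equation}
Under these conditions every $S_B$ has a single-valued localization around $(\ov,\op,\ox)$. Case $(+)$ holds if and only if $\W\subset[\kk,\infty)$, and case $(-)$ implies that $\W\subset(-\infty,-\kk]$. If $S$ is also Lipschitz-like in $(v,p)$ jointly, then the exponent $1/2$ can be replaced by $1$ in both cases.
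\end{Theorem}

In particular, for a fully stable solution the suprema of the moduli in \eqref{fs} and in Definition~\ref{def}(i) are both equal to $\inf\W$. In finite dimensions the uniformity in $B$ is automatic.

\begin{Theorem}{\bf(skew-robustness in finite dimensions).}\label{fin}
If $\dim X<\infty$, then the following are equivalent:

{\bf(i)} For every skew-symmetric $B$ of rank at most two, \eqref{aubin} holds with some modulus and some neighborhoods, which may depend on $B$.

{\bf(ii)} $0\notin\W$.

{\bf(iii)} The conditions of Theorem~{\rm\ref{main}} hold for some $\kk>0$.
\end{Theorem}

We prepare the proofs with two lemmas, assuming \eqref{norm}. Fix a free ultrafilter $\U$ on $\mathbb N$, and let $H$ be the ultrapower of $X$; see \cite{He}. This is the Hilbert space of classes $[x_k]$ of bounded sequences, with $\la[x_k],[y_k]\ra:=\lim_\U\la x_k,y_k\ra$. It contains $X$ as the constant sequences and equals $X$ if $\dim X<\infty$. Given $p_k\to\op$, points $a_k\in\Gamma_{p_k}$ with $a_k\to0$, and positive numbers $\rho_k\to0$, put
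\[
\Gamma^k:=\rho_k^{-1}(\Gamma_{p_k}-a_k),\qquad\Gamma^\infty:=\big\{[b_k]\;\big|\;b_k\in\Gamma^k,\ \sup_k\|b_k\|<\infty\big\}\subset H\times H.
\]

\begin{Lemma}{\bf(blow-ups).}\label{blow}
We have $(0,0)\in\Gamma^\infty=\gph\partial h$ for an l.s.c.\ function $h$ such that $h(0)=0$ and $h+\frac r2\|\cdot\|^2$ is convex. For each regular normal $(z,-w)$ to $\Gamma^\infty$ there are $k_j\to\infty$ and regular normals $(z_j,-w_j)$ to $\gph\partial g_{p_{k_j}}$, at points tending to $0$, such that
\[
\|z_j\|\to\|z\|,\qquad\|w_j\|\to\|w\|,\qquad\la z_j,w_j\ra\to\la z,w\ra.
\]
In particular, $\W(h)\subset\W$.
\end{Lemma}
\pf By \eqref{prox}, the set $\{(x,v+rx)\mid(x,v)\in\Gamma_p\}$ is cyclically monotone. This property passes to $\Gamma^k$ and to $\Gamma^\infty$. By Lemma~\ref{minty}, the mapping $(x,v)\mapsto v+sx$ sends $\Gamma^\infty$ onto $H$. Minty's theorem gives maximal monotonicity of $\{(x,v+rx)\mid(x,v)\in\Gamma^\infty\}$, and Rockafellar's theorem on cyclically monotone operators gives $h$; see \cite{BC} for both.

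Let $n=[n_k]$ be a regular normal at $b=[b_k]$, where $b_k\in\Gamma^k$, and let $\ve>0$. Choose $t\in(0,1)$ such that $\la n,b'-b\ra\le\ve t$ on $\Gamma^\infty\cap(b+t\B)$. For $\U$-almost all $k$ we then have
\[
\sup\big\{\la n_k,b'-b_k\ra\;\big|\;b'\in\Gamma^k\cap(b_k+t\B)\big\}<2\ve t.
\]
Fact (F3) with $\lambda=t/2$ yields a regular normal to $\Gamma^k$ within $4\ve$ of $n_k$, at a point $b_k'$ within $t/2$ of $b_k$. For large $k$ it is a regular normal to $\gph\partial g_{p_k}$ at $a_k+\rho_kb_k'$. A diagonal choice as $\ve\downarrow0$ completes the proof.\qed

We call each such function $h$ a {\em blow-up}.

\begin{Lemma}{\bf(all blow-ups have the same sign).}\label{sign}
Suppose that every blow-up satisfies the conclusion of Theorem~{\rm\ref{glob}} with $\beta=-\alpha=\kk$. Then either all of them satisfy {\rm(a)} or all of them satisfy {\rm(b)}. With the sign $+$ in the first case and $-$ in the second, for every $\ve>0$ we have
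\begin{equation}\label{chord}
\pm\la\D v,\D x\ra\ge\kk\|\D x\|^2-\ve\big(\|\D x\|^2+\|\D v\|^2\big)
\end{equation}
for all $p$ near $\op$ and all pairs of points of $\Gamma_p$ near $0$. In the first case, for every $\kk'\in(0,\kk)$ we have in the same sense
\begin{equation}\label{strong}
\la\D v,\D x\ra\ge\kk'\|\D x\|^2.
\end{equation}
\end{Lemma}
\pf For small $\zeta$ and $\rho>0$ define
\[
\omega(p,\zeta,\rho):=\rho^{-2}\inf\big\{\la\D v,\D x\ra\;\big|\;(x,v)=\gamma_p(\zeta),\ (x',v')=\gamma_p(\zeta+\rho\xi),\ \|\xi\|\le1\big\}.
\]
This function is continuous by Lemma~\ref{minty}. Let $(p_k,\zeta_k,\rho_k)\to(\op,0,0)$, and let $h$ be the blow-up with $a_k=\gamma_{p_k}(\zeta_k)$. Every blow-up arises in this way, and
\[
\lim_\U\omega(p_k,\zeta_k,\rho_k)=\inf\big\{\la v,x\ra\;\big|\;v\in\partial h(x),\ \|v+sx\|\le1\big\}.
\]
In case (a) this number is $0$. In case (b), take a unit vector $e$ in the subspace $\dom h$ and solve $v+sx=e$ with $v\in\partial h(x)$. Then $v\in\dom h$, and \eqref{conc} gives
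\[
-\frac r2\|x-v/r\|^2\le h(x-v/r)\le h(x)-\|v\|^2/r\le-\|v\|^2/r.
\]
Thus $\|v\|\le3r\|x\|$ and $\|x\|\ge(3r+s)^{-1}$. Hence $\la v,x\ra\le-2c$, where $c:=\frac\kk2(3r+s)^{-2}$.

It follows that, for some $\eta>0$, we have $\omega\ne-c$ whenever $d(p,\op)<\eta$, $\|\zeta\|<\eta$, and $0<\rho<\eta$. By connectedness, the sign of $\omega+c$ does not depend on $(\zeta,\rho)$. By continuity of $\omega(\cdot,0,\eta/2)$, it does not depend on $p$ near $\op$ either. This proves the first assertion.

If \eqref{chord} failed along a sequence of pairs, we could blow up at their first points with $\rho_k=\|\D x_k\|+\|\D v_k\|$. The limiting pair would violate (a) or (b), respectively.

To prove \eqref{strong}, let $J_p(\zeta)$ be the first component of $\gamma_p(\zeta)$. By \eqref{grow}, $J_p$ is a continuous selection of the subdifferential of the convex function
\[
\psi_p(\zeta):=\sup_{\|y\|\le2\delta}\Big\{\la\zeta,y\ra-g(y,p)-\frac s2\|y\|^2\Big\}.
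\]
Hence $J_p=\nabla\psi_p$. Put $\mu:=s+\kk'$. Estimate \eqref{chord} with the sign $+$ and a small $\ve$ gives $\|\D v+s\D x\|\ge\mu\|\D x\|$. So $J_p$ is Lipschitz with constant $1/\mu$ on a ball $3\eta'\B$ independent of $p$ near $\op$.

We finish by the Baillon--Haddad argument. For $\zeta,\zeta'\in\eta'\B$, put $x=J_p(\zeta)$ and $x'=J_p(\zeta')$. The point $\zeta'-\mu\D x$ lies in $3\eta'\B$. Estimating $\psi_p$ there, from below at $\zeta$ and from above at $\zeta'$, yields
\[
\psi_p(\zeta')\ge\psi_p(\zeta)+\la x,\zeta'-\zeta\ra+\frac\mu2\|\D x\|^2.
\]
Adding the symmetric inequality gives $\la\zeta'-\zeta,\D x\ra\ge\mu\|\D x\|^2$, which is \eqref{strong}.\qed

\noindent{\bf Proof of Theorem~\ref{main}.} To verify {\bf(i)}$\Longrightarrow${\bf(ii)}, take sequences as in Definition~\ref{def}(ii) and put
\begin{equation}\label{rank2}
B_ku:=\la w_k,u\ra z_k-\la z_k,u\ra w_k.
\end{equation}
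These operators are skew-adjoint and uniformly bounded. By (F1),
\[
\la z_k,w_k\ra w_k=z_k+B_k^*w_k\in\cod(T_{p_k}+B_k)(x_k,v_k+B_kx_k)(w_k).
\]
Now (F2) gives $|\la z_k,w_k\ra|\ge\kk'$ for large $k$, and (ii) follows.

Next assume {\bf(ii)}. By Lemma~\ref{blow} and Theorem~\ref{glob}, Lemma~\ref{sign} applies. We derive (i) and (iii) using only that lemma and the condition $0\notin\W$. Fix $\Lambda>0$ and $\kk'\in(0,\kk)$. All neighborhoods below are independent of the skew-adjoint operator $B$ with $\|B\|\le\Lambda$.\smallskip

{\bf Claim~1.} {\em Near the reference point, $\|\D v\|\ge\kk'\|\D x\|$ on $\gph(T_p+B)$.}\smallskip

Write $v=f(x,p)+Bx+u$ with $(x,u)\in\Gamma_p$. By (A1), $\D v=\D u+(A+B)\D x+o(\|\D x\|)$ as the points approach $0$ and $p\to\op$. Since $A+B$ is skew-adjoint, \eqref{chord} also holds on $\gph(T_p+B)$ for every $\ve>0$. In the positive case so does \eqref{strong}. The claim follows from \eqref{chord} with a small $\ve$.\smallskip

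{\bf Claim~2.} {\em For $(y,p)$ near $(0,\op)$ the set $S_B(y,p)$ contains a point that tends to $0$ as $(y,p)\to(0,\op)$, uniformly in $B$.}\smallskip

Since $0\notin\W$, there is $\mu>0$ such that, near the reference point,
\begin{equation}\label{mu}
z\in\cod T_p(x,v)(w),\ \ \|z\|\le2(\Lambda+1)\|w\|\quad\Longrightarrow\quad|\la z,w\ra|\ge\mu\|w\|^2.
\end{equation}
Fix $\tau\in(0,1/2)$ with $\tau(\Lambda+2)<\mu/4$. The closed set $\{(x,f(x,p)+u)\mid(x,u)\in\Gamma_p\}$ agrees with $\gph T_p$ near $0$. By Lemma~\ref{minty} it contains points $a_p$ that tend to $0$ as $p\to\op$. Consider the residual $\|v+Bx-y\|$ on this set, and let $\ve_0$ be its value at $a_p$. We may assume that $\ve_0>0$.

Apply (F3) with $\ve=2\ve_0$ and $\lambda=2\ve_0/\tau$. The resulting point $(x,v)$ tends to $0$ as $(y,p)\to(0,\op)$. If $v+Bx-y$ were nonzero, with unit direction $e$, we would get $z\in\cod T_p(x,v)(w)$ with $\|w-e\|<\tau$ and $\|z-Be\|<\tau$. Then $\|w\|\ge1/2$, $\|z\|\le\Lambda+1$, and $|\la z,w\ra|\le\tau(\Lambda+2)$, contrary to \eqref{mu}. Hence $x\in S_B(y,p)$.\smallskip

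The two claims provide single-valued localizations of the maps $S_B$ and prove (i). Let $\vt$ be the localization of $S$. For $p_1=p_2$, estimates \eqref{fs} and \eqref{rev} follow from \eqref{strong} and \eqref{chord}, respectively, by expanding the squares and using Claim~1.

To vary $p$, write $x=\vt(v,p)$ and $(x,v-f(x,p))=\gamma_p(\zeta)$. Put $(x',u'):=\gamma_q(\zeta)$ and $v':=u'+f(x',q)$. Then $x'=\vt(v',q)$, and both $\|x'-x\|$ and $\|v'-v\|$ are $O(d(p,q)^{1/2})$. Therefore $\|\vt(v,q)-\vt(v,p)\|=O(d(p,q)^{1/2})$, and the triangle inequality gives (iii). If $S$ is jointly Lipschitz-like, then its single-valued localization is Lipschitz, and the last bound becomes $O(d(p,q))$.

To verify {\bf(iii)}$\Longrightarrow${\bf(ii)}, apply (F1) and (F2) to $I-2\kk'\vt(\cdot,p)$ in case $(+)$ and to $I+2\kk\vt(\cdot,p)$ in case $(-)$. For $z\in\cod T_p(x,v)(w)$ near the reference point this gives, respectively,
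\begin{equation}\label{dual}
\|z-2\kk'w\|\le\|z\|\qquad\mbox{or}\qquad\|z+2\kk w\|\le(1+\ve)\|z\|.
\end{equation}
Squaring shows that $\W\subset[\kk,\infty)$ in the first case and $\W\subset(-\infty,-\kk]$ in the second.

Finally, let $\W\subset[\kk,\infty)$. If $\W\ne\emptyset$, then $(-)$ fails, so $(+)$ holds. If $\W=\emptyset$, we may increase $\kk$ beyond $r$. Then weak convexity excludes (b) for all blow-ups, and $(+)$ holds again.\qed

\noindent{\bf Proof of Theorem~\ref{fin}.} Suppose that $0\in\W$. Passing to a subsequence in Definition~\ref{def}(ii), let $(z_k,w_k)\to(z,w)$ with $\la z,w\ra=0$, and define $B$ from $(z,w)$ as in \eqref{rank2}. Then $z_k+B^*w_k\to0$, so \eqref{aubin} fails for this $B$ by (F1) and (F2). Thus (i) implies (ii).

If $0\notin\W$, there is $\kk>0$ such that $\|z\|\ge\kk\|w\|$ for all $z\in\cod\partial g_p(x,v)(w)$ near the reference point. By Lemma~\ref{blow}, every blow-up satisfies the hypotheses of Proposition~\ref{globfin} with this $\kk$. Hence Lemma~\ref{sign} applies, and the preceding proof gives (iii). The implication from (iii) to (i) is immediate.\qed

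\begin{Corollary}{\bf(Toeplitz--Hausdorff theorem for PVS).}\label{TH}
The closure of $\W$ is an interval, possibly empty. If $\dim X<\infty$, then $\W$ itself is an interval.
\end{Corollary}
\pf Let $\mu\notin\operatorname{cl}\W$, or let $\mu\notin\W$ if $\dim X<\infty$. Subtracting $\mu(x-\ox)$ from $f$ replaces $\W$ by $\W-\mu$. By Theorems~\ref{main} and \ref{fin}, this set lies on one side of $0$.\qed

\section{Exclusion and Structure of the Reversed Case}

The reversed case occurs already for $T(x)=-x$. It is ruled out by each of three simple conditions, the last of which does not involve the Jacobian of the base.

\begin{Corollary}{\bf(equivalence of skew-robustness and full stability).}\label{excl}
Suppose that one of the following holds:

{\bf(1)} $\W$ contains a nonnegative number.

{\bf(2)} $\ox$ is a local minimizer of $g(x,\op)-\la\hat v,x\ra+\frac12\la A(x-\ox),x-\ox\ra$.

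{\bf(3)} $g_{\op}=\delta_C$, and there is $u\perp\hat v$ such that $\operatorname{dist}(\ox+tu,C)=O(t^2)$ as $t\downarrow0$ while $-u$ is not in the contingent cone $T_C(\ox)$.

Then $\ox$ is H\"olderian fully stable if and only if it is skew-robust. If $\dim X<\infty$, then $\ox$ is Lipschitzian fully stable if and only if $S_B$ is Lipschitz-like around $(\ov,\op,\ox)$ for every skew-symmetric $B$ of rank at most two.
\end{Corollary}
\pf Full stability implies skew-robustness by Theorem~\ref{main}. In the Lipschitzian case the localizations of $S_B$ are also Lipschitz in $p$. Indeed, under \eqref{norm}, if $x\in S_B(v,p)$ is near $0$, then $x':=\vt(v-Bx,q)$ lies within $O(d(p,q))$ of $x$ and belongs to $S_B(v+B(x'-x),q)$. Claim~1 above then applies.

For the converse statements, Theorems~\ref{main} and \ref{fin} settle case (1). In cases (2) and (3), by Lemma~\ref{sign} it suffices to exclude (b) for a blow-up $h$ with $p_k=\op$ and $a_k=0$. Suppose that (b) holds, and put $E:=\dom h$.

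In case (2), take a unit vector $e\in E$ and $v_i\in\partial h(ie/m)$ for $i=1,\ldots,m$. Then $\la v_i,e\ra\le-\kk i/m$. Represent these points of the graph by $(x_{ik},v_{ik})\in\Gamma^k$ and put $x_{0k}:=0$. Summing \eqref{prox} along the chain gives
\[
\lim_\U\rho_k^{-2}g(\rho_kx_{mk},\op)\le\sum_{i=1}^m\Big(\frac{\la v_i,e\ra}m+\frac r{2m^2}\Big)\le-\frac\kk2+\frac r{2m}.
\]
For $m>r/\kk$ this contradicts local minimality.

In case (3), there are $y_k=\rho_ku+O(\rho_k^2)$ at which the normalized potential satisfies $g(y_k,\op)\le L\rho_k^2$ for some $L$. Every $n\in E^\perp$ belongs to $\partial h(0)$. Apply \eqref{prox} with $y=y_k$ at points of $\Gamma_{\op}$ representing $(0,n)$, and use $g(x,\op)\ge-\frac r2\|x\|^2$. After division by $\rho_k^2$ we obtain in the limit
\[
\la n,u\ra\le L+\frac r2\|u\|^2\quad\mbox{for all }n\in E^\perp.
\]
Hence $u\in E$, and so $-u\in E=\dom\partial h$. This means that $\lim_\U\|x_k+u\|=0$ for some $x_k$ with $\rho_kx_k\in C$. Thus $-u\in T_C(0)$, a contradiction.\qed

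Condition (3) holds for both classes of systems in \cite[Sections~5 and 6]{MN} as soon as the {\em critical cone} $K:=T_C(\ox)\cap\{\hat v\}^\perp$ is {\em not a subspace}. For a convex set polyhedric at $\ox$ for $\hat v$, the feasible directions in $K$ are dense in $K$, so one of them has $-u\notin K$. For $C^2$ inequality constraints under the Mangasarian--Fromovitz condition, every tangent direction satisfies the distance estimate in (3). Condition (2) shows in particular that a local minimizer of a continuously prox-regular function $g$ on $\R^n$ is tilt-stable if and only if all the mappings $\partial g+B$ are metrically regular there. The role of metric regularity of $\partial g$ alone is discussed in \cite{DMN}.

The criterion of \cite[Theorem~4.2]{MN} for H\"olderian full stability is inequality \eqref{abs} below without the absolute value. We now determine what the absolute value adds. The geometric conclusion is an active manifold in the spirit of \cite{Le}. It is related to the classical link between positive reach and $C^{1,1}$ smoothness \cite{Fe}.

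\begin{Theorem}{\bf(sign-free neighborhood criterion).}\label{nbhd}
The following are equivalent:

{\bf(i)} There is $\kk>0$ such that, for all $(x,p,u)\in\gph\partial_xg$ near $(\ox,\op,\hat v)$,
\begin{equation}\label{abs}
\big|\la Aw,w\ra+\la z,w\ra\big|\ge\kk\|w\|^2\quad\mbox{whenever }z\in\cod\partial g_p(x,u)(w).
\end{equation}

{\bf(ii)} Either $\ox$ is H\"olderian fully stable, or $S$ has a single-valued localization satisfying \eqref{rev} with $\ve=0$ and some $\kk>0$.

If these conditions hold and $\ox$ is not H\"olderian fully stable, then there are a $C^{1,1}$ submanifold $M\ni\ox$ and a $C^{1,1}$ function $\ph$ such that, around $(\ox,\hat v)$,
\begin{equation}\label{man}
\gph\partial g_{\op}=\big\{(x,\nabla\ph(x)+n)\;\big|\;x\in M,\ n\in N_M(x)\big\}.
\end{equation}
\end{Theorem}
\pf The implication {\bf(ii)}$\Longrightarrow${\bf(i)} follows from \eqref{dual} with $\ve=0$, (F1), and (A1).

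Assume (i) and \eqref{norm}, and suppose that $\ox$ is not fully stable. Then all blow-ups satisfy (b), and $\omega<-c$ near $(\op,0,0)$ in the proof of Lemma~\ref{sign}. By Theorem~\ref{main} for the base $f=0$, the mappings $(\partial g_p)^{-1}$ have Lipschitz localizations $F_p$ on a common small open ball $V$.

Fix $p$ near $\op$ and $v\in V$. Form blow-ups of $\Gamma_p$ whose centers tend to $(F_p(v),v)$ rather than to $0$. The proof of Lemma~\ref{blow} and \eqref{abs} show that their numerical ranges miss $(-\kk,\kk)$. Since $\omega<-c$, all of them satisfy (b). Hence \eqref{chord} holds with the sign $-$ near $(F_p(v),v)$, for every $\ve>0$. Thus the exact local Lipschitz bound of $I+2\kk F_p$ is at most $1$ at every point of $V$, and this mapping is nonexpansive on $V$. In other words, $\la\D v,\D x\ra\le-\kk\|\D x\|^2$ on $\Gamma_p$ near $0$. Passing to $T_p$ as in the proof of Theorem~\ref{main} gives (ii), with any smaller modulus.

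It remains to prove \eqref{man}. We drop $\op$ from the notation. Let $Z$ be the open ball of a small radius $4\eta$ around $0$, let $\Gamma:=\gamma(Z)$, and let $M$ be the set of first components of points of $\Gamma$. By \eqref{prox} and what was just proved, on $\Gamma$ we have
\begin{equation}\label{two}
-r\|\D x\|^2\le\la\D v,\D x\ra\le0,\qquad|g(x')-g(x)-\la v,\D x\ra|\le\frac r2\|\D x\|^2.
\end{equation}
For $x\in M$, let $N_x$ be the linear space of all $n$ such that $|\la n,x'-x\ra|\le C_n\|x'-x\|^2$ for all $x'\in M$, with some $C_n>0$.\smallskip

{\bf Claim~1.} {\em If $(x,v)\in\Gamma$, then the fiber of $\Gamma$ over $x$ is $(v+N_x)\cap(Z-sx)$.}\smallskip

If $(x,v+n)\in\Gamma$, then \eqref{two} gives $n\in N_x$ with $C_n=r$. Conversely, let $n\in N_x$, and let $0<t<(s-r)/C_n$ be such that $v+tn+sx\in Z$. The point $(x',v'):=\gamma(v+tn+sx)$ satisfies
\[
(s-r)\|\D x\|^2\le t\la n,\D x\ra\le tC_n\|\D x\|^2.
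\]
Hence $(x',v')=(x,v+tn)$. Repeating this step proves the claim.\smallskip

In particular, $N_x$ is closed. For $(x,v)\in\Gamma$ near $0$, the orthogonal projection $\Pi_x$ onto $N_x$ satisfies
\begin{equation}\label{flat}
\|\Pi_x(x'-x)\|\le(r/\eta)\|x'-x\|^2\quad\mbox{for all }x'\in M.
\end{equation}

{\bf Claim~2.} {\em If $x,x'\in M$ are near $0$, $(x,v)\in\Gamma$, and $\|v\|\le2\eta$, then $(x',v')\in\Gamma$ for some $v'$ with $\|v'-v\|\le s\|x'-x\|$.}\smallskip

Starting from $(x_0,v_0):=(x,v)$, define $(x_{j+1},v_{j+1}):=\gamma(v_j+sx')$ and $d_j:=\|x'-x_j\|$. Then $v_{j+1}-v_j=s(x'-x_{j+1})$, and so
\[
sd_{j+1}^2=\la v_{j+1},x'-x_{j+1}\ra-\la v_j,x'-x_j\ra+\la v_j,x_{j+1}-x_j\ra\le\frac{3r}2\big(d_j^2+d_{j+1}^2\big).
\]
Here we used the second estimate in \eqref{two} three times, and the values of $g$ cancel. Since $s=8r$, we get $d_{j+1}\le d_j/2$. Thus all the arguments $v_j+sx'$ stay in a smaller ball inside $Z$, and $v_j$ converges to the required $v'$.\smallskip

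Applied at the origin, Claim~2 shows that every $x\in M$ near $0$ has a fiber element $v$ with $\|v\|\le s\|x\|$. Applied to $v$ and $v+n$, where $n\in N_x$ and $\|n\|=\eta$, it gives
\[
\|(I-\Pi_{x'})\Pi_x\|\le2s\|x'-x\|/\eta.
\]
By symmetry, $x\mapsto\Pi_x$ is Lipschitz on $M$ near $0$. The two claims also give $\|(I-\Pi_{x'})\D v\|\le s\|\D x\|$ on $\Gamma$ near $0$.

Put $E:=N_0^\perp$. By \eqref{flat} and the continuity of $\Pi_x$, we have $\|\Pi_0\D x\|\le\frac12\|\D x\|$ near $0$. So $M$ is locally the graph of a Lipschitz mapping $\psi$ from a subset of $E$ into $N_0$. For small $\zeta,\zeta'\in E$, the points $\gamma(\zeta)$ and $\gamma(\zeta')$ satisfy
\[
\|\zeta'-\zeta\|\le2\|(I-\Pi_{x'})(\zeta'-\zeta)\|\le4s\|\D x\|,\qquad\la\zeta'-\zeta,\D x\ra\ge(s-r)\|\D x\|^2.
\]
Thus $\zeta\mapsto(I-\Pi_0)x$ is Lipschitz and strongly monotone near $0$ in $E$. It therefore covers a neighborhood of $0$ in $E$, and $\psi$ is defined on such a neighborhood.

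Now \eqref{flat} shows that $\psi$ is differentiable, with the Lipschitz derivative
\[
\psi'(y)=-\big(\Pi_0\Pi_x|_{N_0}\big)^{-1}\Pi_0\Pi_x|_E,\qquad x=y+\psi(y),
\]
and that $N_M(x)=N_x$. By \eqref{two}, the function $y\mapsto g(y+\psi(y))$ has the gradient $(I+\psi'(y))^*v$ for any $v$ in the fiber over $x$. This gradient is Lipschitz by Claim~2. Let $\ph$ be the extension of this function that is constant along $N_0$. Then $v-\nabla\ph(x)\in N_x$, and Claim~1 gives \eqref{man}.\qed

\section{Examples}

There is no parameter $p$ in the examples below.

\begin{Example}{\bf(the factor $1+\ve$ in \eqref{rev} is needed).}
{\rm Let $f=0$ and $g(x)=-\frac12x_1^2+\frac23|x_2|^{3/2}$ on $\R^2$, with $\ox=\ov=0$. Then $S(v)=(-v_1,v_2|v_2|)$ and $\W=\{-1\}$, so the origin is skew-robust. Neither $S$ nor $-S$ is monotone near $0$. Hence \eqref{fs} fails, and so does \eqref{rev} with $\ve=0$.}
\end{Example}

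\begin{Example}{\bf(uniformity in $B$ is needed in infinite dimensions).}
{\rm Let $X=\R\times\ell^2$, $g=\delta_{\R\times\ell^2_+}$, and $f(t,y)=(-t,y)$. Take $\ox=0$ and $\ov=(0,(-1/j)_{j\ge1})$. Then $S(v_0,v')=(-v_0,v'_+)$. Case $(+)$ of Theorem~\ref{main} fails because of the first coordinate. Case $(-)$ fails because every neighborhood of $\ov$ contains points with a positive coordinate $v'_j$.

Nevertheless, each individual $S_B$ has a Lipschitz single-valued localization. Given $N$, strict complementarity forces $y_1=\dots=y_N=0$ near the reference point. In the remaining coordinates the system reads
\[
-t-\la b,y\ra=v_0,\qquad v'-tb\in y+B'y+N_{\ell^2_+}(y),
\]
where $B'$ is skew-adjoint and $b$ is the tail of $B(1,0)$. The inclusion has a unique solution $y=R(v'-tb)$, where the resolvent $R$ is nonexpansive. Choose $N$ so that $\|b\|<1$. The contraction principle then determines $t$ as a Lipschitz function of $v$.}
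\end{Example}

\begin{Example}{\bf(hypomonotonicity cannot replace the potential).}\label{ex3}
{\rm Identify $\R^2$ with $\mathbb C$. Near the origin put $T(0):=0$ and
\[
T(x):=m(\tau)x,\qquad\tau:=\log\log(1/|x|).
\]
Here $m$ is a complex $C^1$ function, unbounded as $\tau\to\infty$, with bounded real part and $|m|+|m'|=O(\tau)$. Then $T$ is continuous, and $\nabla T(x)$ differs from multiplication by $m(\tau)$ by $O(\tau e^{-\tau})$. The symmetric part of $\nabla T$ is bounded, so $T$ is hypomonotone, that is, $T+rI$ is monotone near $0$ for some $r$.

Since $m$ is unbounded, every regular normal $(z,-w)$ to $\gph T$ at the origin has $w=0$. Hence the numerical range of $D^*T(0,0)$ consists of the real parts of the finite cluster points of $m$ at infinity. For
\[
m(\tau)=\tanh(\tau\cos\tau)+i\tau\sin^2\tau
\]
this range is $\{-1,1\}$. All the mappings $(T+B)^{-1}$ are then Lipschitz-like by the Mordukhovich criterion \cite[Theorem~9.40]{RW}, yet the conclusion of Corollary~\ref{TH} fails.

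For $m(\tau)=-1+i\tau$ the range is empty, while $-T$ is strongly monotone near $0$. The mapping $(x,t)\mapsto(T(x),t)$ on $\R^3$ is therefore hypomonotone and has a positive-definite limiting coderivative at the origin, but it is not locally monotone. This disproves the implication (ii)$\Longrightarrow$(i) of \cite[Conjecture~3.6]{MN}, according to which these two properties should ensure local strong maximal monotonicity.}
\end{Example}

\end{document}
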